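# The Price of Local Tubes for Agents with a Common Model and One Two-Sided Shared Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tube-based receding horizon games, each agent rejects its own disturbance, and a shared constraint is tightened by the sum of the agents' worst-case contributions. We determine how much capacity this can waste. We consider agents with a common stabilizable linear model of order $n$, one two-sided scalar shared constraint, and non-binding private constraints. The private disturbance sets are symmetric zonoids, such as boxes or ellipsoids. We compare the smallest tightening attainable by local, possibly nonlinear, feedback with the smallest attainable by any centralized causal controller. The worst-case ratio is $n^{2/3+o(1)}$. The lower bound $\Omega(n^{2/3})$ is attained with a single input per agent, and the upper bound holds for any number of agents. The ratio can be of order $n$ for a one-sided constraint, and it can be infinite without a common model.

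## I. Introduction

Agents that share a feeder or a supply line must leave part of its capacity unused to absorb disturbances. If the shared constraint binds at their equilibrium, this reserve comes directly out of their steady-state consumption. Its size is therefore a basic measure of a robust multi-agent controller.

Receding horizon games have mostly been studied without disturbances [2]–[4]. Patra, Jain and Hota [1] added bounded disturbances by means of tubes [5], which had earlier been used for coupled constraints in distributed predictive control [6], [7]. In their scheme, agent $j$ confines its own error by local feedback and announces its worst-case contribution $d_j$ to the shared constraint. The constraint is then tightened by $\sum_j d_j$. They prove recursive feasibility and convergence, but do not ask how much of this tightening is necessary.

For one agent, the smallest tightening is the value of a peak-to-peak control problem. Nonlinear feedback gives no advantage in some such problems [8] and a strict advantage in others [9]. The optimum can be described through invariant sets [10]. Square-root gaps between restricted and unrestricted policies are familiar from two-stage robust optimization [11]. Recent work compares local with joint stability certificates [12], and modular with collective probabilistic tubes [13]. These results do not quantify the loss caused by adding up worst-case tubes that are individually optimal.

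We determine the exponent of this loss. Our setting has a common model of order $n$, symmetric zonoidal disturbance sets, one two-sided scalar constraint, and non-binding private constraints. The contributions are as follows.

1. We construct $N$ single-input agents for which every local scheme needs $\Omega(n^{2/3})$ times the reserve of a centralized controller. This covers nonlinear and time-varying tubes, as well as those of [1]. The ratio is also $\Omega(N)$, which is the largest possible order in $N$.
2. We prove that the best local tubes never need more than $n^{2/3+o(1)}$ times the centralized reserve, whatever the number of agents. The elementary bound is $\min\{N,n\}$. To our knowledge, no sublinear bound in $n$ was known.
3. We show by examples that the upper bound fails for a one-sided constraint and for agents with different models.

The lower bound uses the Salem–Zygmund product [14] and the classical double-or-nothing example for martingale transforms (see [15]). The upper bound uses the Hankel estimate of Boyd and Doyle [16] and the leverage reweighting of Cohen et al. [17]. Its routing step is inspired by correction theorems [18] and multi-frequency decompositions [19] in harmonic analysis.

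*Notation.* For a sequence $g=(g_s)_{s\ge0}$, we write $\hat g(z)=\sum_s g_sz^s$, $\|g\|_1=\sum_s\|g_s\|$ and $\|g\|_{H^\infty}=\max_{|z|=1}\|\hat g(z)\|$. Vector norms are Euclidean. The symbols $*$, $\oplus$ and $\|\cdot\|_*$ denote convolution, Minkowski sum and nuclear norm. The vector $\delta_j$ is a standard basis vector, and $1_I$ is an indicator. The letter $C$ denotes absolute constants. Auxiliary symbols in Sections III and IV are local to those sections.

## II. Problem Formulation

Consider the $N$ agents in one shared constraint. Their deviations from a nominal steady state satisfy

$$x_j^{t+1}=Ax_j^t+Bu_j^t+w_j^t,\qquad y_j^t=Fx_j^t+Gu_j^t,\tag{1}$$

where $x_j^t\in\mathbb R^n$, $x_j^0=0$ and $w_j^t\in\mathcal W_j$. The total load is limited from above and from below, so the required reserve is the peak of $|\sum_jy_j^t|$.

**Assumption 1.**

(i) The pair $(A,B)$ is stabilizable, and $F$ and $G$ have one row.

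(ii) Each $\mathcal W_j$ has nonempty interior and is a *symmetric zonoid*, that is, a Hausdorff limit of finite sums of segments $[-e,e]$.

**Definition 1 (Margins).** A *policy* chooses the inputs at time $t$ as functions of the disturbances before $t$. It must keep states and inputs bounded, uniformly over time and disturbances. It is *local* if $u_j$ depends only on $w_j$. Its *margin* is $\sup|\sum_jy_j^t|$, taken over time and disturbances.

Let $d^{\rm cen}$ be the infimal margin over all policies, and $d^{\rm loc}$ the infimal margin over local policies. Let $\mu(\mathcal W)$ be the infimal margin of a single system (1) with disturbance set $\mathcal W$.

Private constraints enter only through boundedness. Thus we assume that they are loose enough not to bind.

**Problem 1.** Find the growth of $\Pi(n):=\sup d^{\rm loc}/d^{\rm cen}$, taken over all $N$ and all data of order $n$ that satisfy Assumption 1 and $d^{\rm cen}>0$.

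**Lemma 1 (Reduction to One System).** On symmetric compact convex sets, $\mu$ is monotone, positively homogeneous and subadditive. Moreover,

$$d^{\rm cen}=\mu\Big(\bigoplus_j\mathcal W_j\Big),\qquad d^{\rm loc}=\sum_j\mu(\mathcal W_j).$$

*Proof.* Monotonicity and homogeneity are immediate. For subadditivity, split each disturbance into two summands by a fixed rule and add the two policies.

The same splitting turns a centralized policy into a policy for the aggregate state $x=\sum_jx_j$. Conversely, an aggregate policy $u$ is implemented by $u_j=K_0x_j+(u-K_0x)/N$, where $K_0$ is any stabilizing gain. This proves the first identity.

Clearly $d^{\rm loc}\le\sum_j\mu(\mathcal W_j)$. For the converse, take a local policy with margin $d$, and set $d_j^t=(\sup y_j^t-\inf y_j^t)/2$. The disturbances can be chosen separately, so $\sum_jd_j^t\le d$.

The odd part $(u_j(w)-u_j(-w))/2$ is a policy with $|y_j^t|\le d_j^t$, and it rests at zero while $w=0$. Feeding it $s$ zeros first gives a policy with $|y_j^t|\le d_j^{t+s}$. A Banach limit in $s$ preserves the linear dynamics, causality and boundedness. Hence $\mu(\mathcal W_j)\le\operatorname{LIM}_sd_j^s$, and we sum over $j$. ∎

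**Remark 1 (Relation to the Game).** The tubes of [1] are local policies, so their tightening is at least $d^{\rm loc}$.

Conversely, take a single-agent policy with margin $d_j$. Let $\mathcal Y$ be the closed symmetric convex hull of the pairs $(x,u)$ that it visits, and let $\mathcal Z$ be the projection of $\mathcal Y$ onto $x$. Every pair in $\mathcal Y$ satisfies $Ax+Bu+\mathcal W_j\subseteq\mathcal Z$ and $|Fx+Gu|\le d_j$. Thus $\mathcal Z$ is a compact convex tube with a nonlinear feedback, and it can replace the linear tube of [1]. Since $\mu(\mathcal W_j)$ depends only on the data of agent $j$, that agent still announces only one number.

**Remark 2 (Elementary Bounds).** Monotonicity gives $d^{\rm loc}\le Nd^{\rm cen}$. Now take an Auerbach basis for $\mathcal W=\bigoplus_j\mathcal W_j$, with dual functionals $e_k^*$. Then $\mathcal W_j\subseteq r_j\mathcal W$ for $r_j=\sum_k\max_{\mathcal W_j}e_k^*$, and $\sum_jr_j=n$. Hence $\Pi(n)\le n$.

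## III. A Lower Bound for All Local Schemes

In the following example, each agent needs a large input only rarely. The agents operate on different time scales, so a centralized controller can postpone slow demands during fast peaks.

Fix $r\ge2$ and $N=r^2$. Let $p_1,\dots,p_N$ be distinct odd primes, and put $P=\prod_jp_j$ and $\zeta_j=e^{2\pi\mathrm i/p_j}$. For a large even integer $\Lambda$ and $k=1,\dots,r$, define

$$f_j=P\Lambda^{2r(j-1)+1},\qquad L_{jk}=f_j\Lambda^{2k-1},\qquad \alpha_{jk}=e^{-1/(f_j\Lambda^{2k})}.$$

The common model has $Nr$ complex states and one real input:

$$\xi_{jk}^{t+1}=\frac{\zeta_j}{\alpha_{jk}}\big(\xi_{jk}^t+u^t+v_{jk}^t\big),\qquad y^t=u^t.\tag{2}$$

Its real order is $n=2r^3$. It is controllable, since its eigenvalues are distinct and the input reaches every mode.

Put $\sigma_k=(-1)^k$. The set $\mathcal W_j^0$ consists of the disturbances with $v_{jk}=\sigma_kv$ for one complex number $v$ with $|v|\le1$, and $v_{lk}=0$ for $l\ne j$. It is an ellipse. We write $v=\zeta_j^t\omega_j^t$ and $\eta_{jk}^t=\zeta_j^{-t}\xi_{jk}^t$, so that

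$$\alpha_{jk}\eta_{jk}^{t+1}=\eta_{jk}^t+\zeta_j^{-t}u^t+\sigma_k\omega_j^t.\tag{3}$$

**Lemma 2 (Local Margin).** For each $j$, $\mu(\mathcal W_j^0)\ge r/4$.

*Proof.* Drop the index $j$. Consider a Markov chain of signs $\varepsilon_1,\dots,\varepsilon_r$, started from the uniform distribution. At each step, draw $U$ uniformly from $[0,1]$, and independently resample every $\varepsilon_k$ for which $\alpha_k<U$. The uniform distribution is stationary. Define

$$D_k=\varepsilon_k\prod_{l>k}(1+\varepsilon_l).$$

Since $\alpha_k$ increases with $k$, the conditional mean of $D_k^{t+1}$ given the past is $\alpha_kD_k^t$.

Apply the disturbance $\omega^t=\operatorname{sign}\sum_k\sigma_kD_k^t$ to a policy with margin $d$. The state $\eta^{t+1}$ is determined by the chain up to time $t$. By (3), the quantity $\operatorname{Re}\mathbb E\sum_kD_k^t\eta_k^t$ therefore increases in each step by at least

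$$\mathbb E\Big|\sum_k\sigma_kD_k\Big|-d\,\mathbb E\Big|\sum_kD_k\Big|.\tag{4}$$

The state is bounded, so (4) is nonpositive.

Since $\sum_kD_k=\prod_k(1+\varepsilon_k)-1$, the second expectation is at most $2$. With probability $2^{k-r-1}$, the largest index with a negative sign is $k$. On that event,

$$\Big|\sum_l\sigma_lD_l\Big|=2^{r-k}+\big(2^{r-k-1}-2^{r-k-2}+\cdots\big)\ge2^{r-k}.$$

The first expectation is thus at least $r/2$, which gives $d\ge r/4$. ∎

**Lemma 3 (Centralized Margin).** For sufficiently large $\Lambda$, $\mu(\bigoplus_j\mathcal W_j^0)\le59r$.

*Proof.* All limits are for $\Lambda\to\infty$ with $r$ and the primes fixed. We use the following fact. If $g$ is finitely supported and $\hat g(1/a)=c$, then the recursion

$$\xi^{t+1}=a\big(\xi^t+cv^t-(g*v)^t\big)\tag{5}$$

maps bounded $v$ to bounded $\xi$. Indeed, $1-az$ divides $c-\hat g(z)$.

*Step 1 (Small residuals).* Let $\mathsf A_L(z)=L^{-1}\sum_{s=1}^Lz^s$. Evaluate the $2Nr$ polynomials $\mathsf A_{L_{jk}}(\zeta_j^{\pm1}z)$ at the $2Nr$ points $\alpha_{lk'}\zeta_l^{\mp1}$. An entry tends to $1$ if $l=j$, the signs match and $k'\ge k$. Otherwise it tends to $0$. The limiting matrix is invertible.

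Hence there is a finitely supported $g$ with $g_0=0$ whose transform equals $1$ at $\alpha_{jk}\bar\zeta_j$ and $0$ at all the other points. Its norm $\|g\|_1$ is bounded independently of $\Lambda$. By (5), the input $-2\operatorname{Re}(g*v_{jk})$ rejects $v_{jk}$. Therefore any disturbance of size $o(1)$ in (2) can be rejected with margin $o(1)$.

*Step 2 (Demands).* With $\sigma_0:=0$, set

$$\hat g_j=\sum_{k=1}^r(\sigma_k-\sigma_{k-1})\mathsf A_{L_{jk}},\qquad q_j=-g_j*\omega_j.$$

Then $\hat g_j(\alpha_{jk})\to\sigma_k$ and $|q_j|\le2r$.

For $|\theta|\le\pi$, we have $|\mathsf A_L(e^{\mathrm i\theta})-1|\le L|\theta|$ and $|\mathsf A_L(e^{\mathrm i\theta})|\le\pi/(L|\theta|)$. At most one $k$ has $L_{jk}|\theta|\in[1/\Lambda,\Lambda)$. Thus $\|g_j\|_{H^\infty}\le3+o(1)\le4$. It follows that $q_j$ has mean square at most $32$ on every interval of length at least $L_{jr}$.

Divide time into *$j$-frames* of length $f_j$. Let $\bar q_j$ be $q_j$ held at its value at the start of each frame. Then $|\bar q_j-q_j|\le4r/\Lambda$. Consequently $\bar q_l$ has mean square at most $36$ on every $j$-frame with $j>l$.

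*Step 3 (Scheduling).* Divide time into *slots* of length $P$. Call a slot *available to $j$* if $\sum_{l<j}|\bar q_l|^2\le72N$ there. By Markov's inequality, at least half of the slots in each $j$-frame are available.

Serve $j$ in its available slots, in order, until exactly half of the slots of the frame have been used. Put $c_j=2\bar q_j$ when $j$ is served, and $c_j=0$ otherwise. The vector $c$ is known at the start of each slot. Considering the largest index served gives

$$\|c\|^2\le4(72N+4r^2)=304r^2.$$

*Step 4 (One input for all demands).* In each slot, put $R=2\|c\|$ and apply

$$u^t=R\operatorname{Im}\prod_j\Big(1+\frac{2\mathrm i}{R}\operatorname{Re}(c_j\zeta_j^t)\Big),$$

with $u^t=0$ if $R=0$. Then $|u^t|\le\sqrt e\,R\le58r$.

For $t$ uniform in a slot, the residues $t\bmod p_j$ are independent. Hence the conditional mean of $u^t$ given $t\bmod p_j$ is $2\operatorname{Re}(c_j\zeta_j^t)$. The slot average of $\zeta_j^{-t}u^t$ is therefore $c_j$, and its $j$-frame average is $\bar q_j$. It follows that

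$$E_j^t:=\sum_{s<t}(\zeta_j^{-s}u^s-\bar q_j^s)\quad\text{satisfies}\quad|E_j^t|\le60rf_j.$$

*Step 5 (Boundedness).* Define $\chi_{jk}$ by $\chi_{jk}^0=0$ and

$$\alpha_{jk}\chi_{jk}^{t+1}=\chi_{jk}^t+q_j^t+\hat g_j(\alpha_{jk})\omega_j^t.$$

It is bounded by (5). The bounded sequence $\chi_{jk}+E_j$ satisfies (3) with the additional term

$$q_j^t-\bar q_j^t+\big(\hat g_j(\alpha_{jk})-\sigma_k\big)\omega_j^t-(1-\alpha_{jk})E_j^{t+1}.$$

This term is uniformly $o(1)$ and is known at time $t+1$. The true state differs from $\chi_{jk}+E_j$ by the response to its negative. Step 1 rejects that residual, so the total margin is $58r+o(1)$. ∎

**Theorem 1 (Lower Bound).** For every integer $r\ge2$, there are $N=r^2$ single-input agents of order $n=2r^3$ that satisfy Assumption 1, have $y_j=u_j$, and satisfy

$$d^{\rm loc}\ge r^3/4,\qquad 0<d^{\rm cen}\le60r.$$

Consequently, $\Pi(n)\ge n^{2/3}/C$ for all $n$.

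*Proof.* Let $\mathcal W_j$ be the sum of $\mathcal W_j^0$ and a sufficiently small ball. Apply Lemmas 1–3. Other orders are obtained by appending decoupled stable states. ∎

The example is open-loop unstable and has very widely separated time scales. Its role is to rule out any better general guarantee.

## IV. A Matching Upper Bound

We bound the margin of each segment that makes up the disturbance sets. A disturbance along one segment is split into two parts. One is a small fraction of the aggregate disturbance set, and is passed to a simulated centralized controller. The other is passed to a linear gain. The split is chosen online so that the linear response stays small. Throughout this section, $n\ge3$.

### A. A Common Linear Gain

**Lemma 4.** Let $\mathcal W$ be a finite sum of symmetric segments with nonempty interior, and let $\gamma>\mu(\mathcal W)$. After each segment is cut into equal parts, we can write $\mathcal W=\bigoplus_{j=1}^m[-e_j,e_j]$ and find a gain $K$ with the following property. The matrix $\Phi=A+BK$ is Schur stable, and

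$$\beta_s:=\frac{\sqrt{m/2}}{\gamma}\big((F+GK)\Phi^se_j\big)_{j=1}^m\tag{6}$$

satisfies $\|\beta\|_{H^\infty}\le1$.

*Proof.* Let $e_1,\dots,e_{m_0}$ be the original generators.

*Step 1 (A dual inequality).* Take a policy with margin $d<\gamma$. Let $h$ be the support function of the bounded set of all values $Ax^t+Bu^t$ that it produces. Define

$$\mathcal L=\{(p,\nu):B^\top p+G^\top\nu=0\},\qquad q=A^\top p+F^\top\nu.$$

On $\mathcal L$, we have $q^\top x=p^\top(Ax+Bu)+\nu(Fx+Gu)$. Maximizing over the visited states gives

$$h(q)+\sum_j|e_j^\top q|\le h(p)+d|\nu|.\tag{7}$$

*Step 2 (Gaussian averaging).* Let $(p,\nu)$ be centered Gaussian on $\mathcal L$, with covariance $\Sigma$ of trace one. Suppose that the covariances of $q$ and $p$ satisfy $\Sigma_q\succeq\Sigma_p$. Jensen's inequality gives $\mathbb Eh(q)\ge\mathbb Eh(p)$, so (7) yields

$$\Big(\sum_j\sqrt{e_j^\top\Sigma_qe_j}\Big)^2\le d^2\Sigma_\nu.$$

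Here $\Sigma_\nu>0$. Otherwise, since the $e_j$ span $\mathbb R^n$, we would have $\Sigma_q=\Sigma_p=0$.

Consequently, for every $\Sigma$, the expression

$$\operatorname{tr}X(\Sigma_q-\Sigma_p)+\sum_j\frac{e_j^\top\Sigma_qe_j}{\pi_j}-\gamma^2\Sigma_\nu$$

is negative for some $X\succ0$ and some positive probability vector $\pi$. When $\Sigma_q\not\succeq\Sigma_p$, this is achieved through $X$ alone.

The expression is convex in $(X,\pi)$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. By the minimax theorem [20], one pair $(X,\pi)$ works for all $\Sigma$. With $Y=\sum_je_je_j^\top/\pi_j$, we obtain

$$\|q\|_{X+Y}^2<\|p\|_X^2+\gamma^2\nu^2\quad\text{on }\mathcal L\setminus\{0\}.$$

*Step 3 (The gain).* We use the standard elimination argument. Compose the map $(p,\nu)\mapsto q$ with the projection onto $\mathcal L$ that is orthogonal for the quadratic form on the right. The new map agrees with the old one on $\mathcal L$. It therefore equals $\Phi^\top p+\Gamma^\top\nu$, where $\Phi=A+BK$ and $\Gamma=F+GK$ for some $K$. Thus

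$$\|\Phi^\top p+\Gamma^\top\nu\|_{X+Y}^2<\|p\|_X^2+\gamma^2|\nu|^2$$

for all nonzero real, and hence complex, pairs $(p,\nu)$.

Taking $\nu=0$ proves stability. Taking $\nu=1$ and $p=z(I-z\Phi^\top)^{-1}\Gamma^\top$ with $|z|=1$ gives

$$\sum_j|\Gamma(I-z\Phi)^{-1}e_j|^2/\pi_j\le\gamma^2.$$

Finally, cut segment $j$ into $\lceil\pi_jm_0\rceil$ equal parts. Then $m\le2m_0$, and the claim follows. ∎

### B. Time Scales of the Response

Fix $\beta$ as in (6). We may assume $\beta\ne0$, since otherwise all margins vanish. For $a\in\mathbb R^m$, let $|a|_\beta$ be the norm of its projection onto $\operatorname{span}\{\beta_s\}$. This span has dimension at most $n$.

Order the eigenvalues $\lambda_i$ of $\Phi$ by increasing modulus, and put $\tau_i=1/(1-|\lambda_i|)$. We use the Takenaka–Malmquist functions [21]

$$\hat\phi_i(z)=\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\prod_{l<i}\frac{z-\bar\lambda_l}{1-\lambda_lz}.$$

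They form an $\ell_2$-orthonormal basis of the sequences with transform $p(z)/\prod_i(1-\lambda_iz)$, where $\deg p<n$. Hence, for each $r\ge0$, there are vectors $c_i(r)$ such that $\beta_{r+s}=\sum_ic_i(r)\phi_i(s)$.

**Lemma 5 (Envelopes).** We have $\|\beta\|_1\le2n$ and $\sum_{s\ge r}\|\beta_s\|^2\le\sum_i|\phi_i(r)|^2$. Moreover, for all $r$ and $s$,

$$\max\{\|c_i(r)\phi_i(s)\|,\ |\phi_i(s)|^2\}\le\psi_i(s):=\frac{128n^3}{\tau_i}e^{-s/(5n\tau_i)}.$$

*Proof.* The Hankel operator $(\beta_{r+s})_{r,s}$ has norm at most one, and its rows lie in the span of the $\phi_i$. Applying it to $\delta_r$ gives the second claim. Its nuclear norm is at most $n$. This bounds both $\sum_s\|\beta_{2s}\|$ and $\sum_s\|\beta_{2s+1}\|$, which proves the first claim as in [16].

Let $R=1+1/(4n\tau_i)$. On $|z|\le R$, each factor in the product defining $\hat\phi_i$ has modulus at most

$$\frac{R-|\lambda_l|}{1-R|\lambda_l|}\le\frac{4n+1}{4n-1}\le1+\frac1n.$$

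By the same Hankel argument, the product evaluated at $Rz$ has coefficient $\ell_1$-norm at most $2en$. The leading factor evaluated at $Rz$ has coefficients of modulus at most $\sqrt{2/\tau_i}$. Thus

$$|\phi_i(s)|\le8n\tau_i^{-1/2}e^{-s/(5n\tau_i)}.$$

Since $c_i(r)=\sum_s\beta_{r+s}\overline{\phi_i(s)}$, we get $\|c_i(r)\|\le16n^2\tau_i^{-1/2}$. The last claim follows. ∎

The function $\psi=\sum_i\psi_i$ is decreasing, and

$$(s+1)\psi(s)\le\|\psi\|_1\le768n^5.\tag{8}$$

Put $\Lambda=n^{20}$, and define the *windows* $U_i=\{s:\tau_i/\Lambda\le s+1\le\Lambda\tau_i\}$. Direct estimation gives

$$\sum_i\sum_{s\notin U_i}\psi_i(s)\le Cn^{-16},\qquad\sup_{s\notin\bigcup_iU_i}(s+1)\psi(s)\le Cn^{-16}.\tag{9}$$

Let $T_0=0$. Let $T_1<\dots<T_L$ list the powers $\Lambda^k$, $k\ge1$, that lie in $[\tau_i/\Lambda^2,\Lambda^2\tau_i]$ for some $i$. Then $L\le5n$. We call the sets of lags $\ell_k=[T_{k-1},T_k)$ *leaves*. Each window is covered by at most five leaves. A leaf that meets a window is $[0,\Lambda)$ or has the form $[\Lambda^k,\Lambda^{k+1})$.

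Arrange the leaves, in order, in a balanced binary tree of depth $D\le C\log n$. We identify each node $I$ with the union $[T_I^-,T_I^+)$ of its leaves.

Let $n_{\ell_k}$ be one plus the number of windows meeting $\ell_{k-1}\cup\ell_k$, where $\ell_0=\emptyset$. Let $n_I$ be the sum of $n_\ell$ over the leaves in $I$. At the root, $n_I\le15n$.

For a finitely supported $g$, define

$$(S_gw)(t)=\max_{r\ge0}\Big|\sum_{s\ge0}g_{r+s}w^{t-s}\Big|,\qquad\|g\|_S=\sup_{w\ne0}\frac{\|S_gw\|_2}{\|w\|_2}.$$

Thus $(S_gw)(t)$ is the largest output still to come if the input stops after time $t$.

**Lemma 6 (Quadratic Bounds).** There are real matrices $M_I$, one for each node, with the following properties for all $a\in\mathbb R^m$.

(i) $\|a^\top\beta1_I\|_S\le\|M_Ia\|$. If $I$ is a leaf, then also $\|a^\top\beta1_I\|_1\le\|M_Ia\|$.

(ii) $\|M_Ia\|\ge\|M_Ja\|\ge n^{-4}|a|_\beta$ whenever $J\subseteq I$.

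(iii) $\sum_I\|M_I\|_*\le Cn\log^4n$.

*Proof.* Write $g=a^\top\beta$.

*Step 1 (One leaf).* Define the quadratic form $V_\ell(a)=\sum_{s\in\ell}(s+1)g_s^2$. We claim that

$$\max\{\|g1_\ell\|_S,\|g1_\ell\|_1\}^2\le C(\log n)V_\ell(a)+Cn^{-32}|a|_\beta^2.\tag{10}$$

If $\ell$ meets a window, Cauchy–Schwarz gives

$$(S_{g1_\ell}w)(t)^2\le V_\ell(a)\sum_{s<T_\ell^+}\frac{|w^{t-s}|^2}{1+\max\{s,T_\ell^-\}}.$$

The weights sum to at most $C\log n$. The $\ell_1$ bound follows in the same way. If $\ell$ meets no window, use $|g_{r+s}1_\ell(r+s)|\le|a|_\beta\psi(\max\{s,T_\ell^-\})$ for $s<T_\ell^+$, together with (9).

Next, sum the second inequality of Lemma 5 over $r\in\ell_{k-1}\cup\ell_k$. Each $s\in\ell_k$ is counted at least $(s+1)/2$ times. By (9) and $\|\phi_i\|_2=1$, we obtain $\operatorname{tr}V_\ell\le Cn_\ell$.

*Step 2 (A distant node).* Let $T_J^->0$ and $0\le r\le T_J^-/\Lambda$. Compare

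$$h_r(s)=g_{r+s}1_J(r+s)\quad\text{with}\quad\tilde h_r(s)=1_J(s)\sum_{i:\,U_i\cap J\ne\emptyset}a^\top c_i(r)\phi_i(s).$$

Their difference is bounded by $|a|_\beta\varrho(s)$, where

$$\varrho(s)=\sum_{i:\,s\notin U_i}\psi_i(s)+\psi(s)\sum_{T\in\{T_J^-,T_J^+\}}1_{[T-T/\Lambda,T)}(s).$$

This bound does not depend on $r$, and $\|\varrho\|_1\le Cn^{-15}$ by (8) and (9).

All the $\tilde h_r$ lie in one space of dimension $k\le\min\{n,n_J\}$. We use the Kiefer–Wolfowitz theorem [22]. For any $k$-dimensional space of continuous functions on the circle, it gives a probability measure $\sigma_J$ and an $L^2(\sigma_J)$-orthonormal basis $\hat f_l$ with $\sum_l|\hat f_l|^2\le k$ everywhere. The complex case follows from the same maximization of the Gram determinant. Hence

$$|\tilde h_r*w|\le\|\widehat{\tilde h_r}\|_{L^2(\sigma_J)}\Big(\sum_l|f_l*w|^2\Big)^{1/2}.$$

By Plancherel, the last factor has $\ell_2$-norm at most $\sqrt k\|w\|_2$. Also $|\hat h_r|=|\widehat{g1_J}|$ on the circle. With $Q_J(a)=n_J\int|\widehat{g1_J}|^2d\sigma_J$, it follows that

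$$\Big\|\max_{r\le T_J^-/\Lambda}|h_r*w|\Big\|_2\le\big(Q_J(a)^{1/2}+Cn^{-14}|a|_\beta\big)\|w\|_2.\tag{11}$$

To bound $\operatorname{tr}Q_J$, fix $T=T_k$ with $k\ge1$. Consider the trapezoidal multiplier that equals $1$ for $|s|\le T-T/\Lambda$ and $0$ for $|s|\ge T$. Its kernel is bounded by $C\min\{T,|\theta|^{-1},\Lambda/(T\theta^2)\}$, so it has $L^1$-norm at most $C\log n$. By (8), applying this multiplier to $\beta$ differs from truncating at $T$ by at most $Cn^{-15}$ in $\ell_1$. Thus $\|\beta1_J\|_{H^\infty}\le C\log n$, and $\operatorname{tr}Q_J\le Cn_J\log^2n$. We set $Q_J=0$ if $T_J^-=0$.

*Step 3 (Combination).* We use the Rademacher–Menshov decomposition. If $r\in\ell_k$, then $I\cap[r,\infty)$ is covered by $\ell_k$, $\ell_{k+1}$ and at most $D+1$ disjoint nodes $J\subseteq I$ with $T_J^-\ge T_{k+1}>\Lambda r$.

Apply Cauchy–Schwarz to these pieces. Bound their squares by the sum of the squares over all leaves and nodes in $I$, and then use (10) and (11). This proves (i) and (ii) for a matrix $M_I$ defined by

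$$\|M_Ia\|^2=C_0\log^2n\Big(\sum_{\ell\subseteq I}V_\ell(a)+\sum_{J\subseteq I}Q_J(a)\Big)+C_0n^{-8}|a|_\beta^2,$$

where $C_0$ is a sufficiently large absolute constant.

*Step 4 (Nuclear norm).* The trace bounds give $\|M_I\|_F^2\le Cn_I\log^5n$.

Let $P'$ be the orthogonal projection that annihilates the real and imaginary parts of those $c_i(0)$ for which $U_i$ meets $I$. Its kernel has dimension at most $2n_I$. By (9), $\sum_{s\in I}\|P'\beta_s\|\le Cn^{-16}$. Together with (8), this gives $\|M_IP'\|_F^2\le Cn^{-7}$. Since $M_I$ has rank at most $n$,

$$\|M_I\|_*\le\sqrt{2n_I}\,\|M_I\|_F+\sqrt n\,\|M_IP'\|_F\le Cn_I\log^3n.$$

Summing over the $D+1$ depths proves (iii). ∎

### C. Routing the Disturbance

Suppose that a direction $a_\ell$ is available for each leaf. The next lemma switches among these directions so that $a_\ell$ is charged only at the nodes containing $\ell$.

**Lemma 7 (Routing).** Let $\kappa_I>0$ satisfy $\kappa_I\ge\|M_Ia_\ell\|$ for all leaves $\ell\subseteq I$. There is a causal rule that assigns a leaf $\ell(t)$ to each sample of a scalar sequence with $|w^t|\le1$, such that

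$$\Big|\sum_{s\ge0}a_{\ell(t-s)}^\top\beta_sw^{t-s}\Big|\le C\log^2n\sum_I\kappa_I\quad\text{for all }t.\tag{12}$$

Here $w^t=0$ for $t<0$.

*Proof.* Each internal node $I$ has a child $I_0$ with the shorter lags and a child $I_1$ with the longer lags. Give $I$ a list of $q=\lceil10\log_2n\rceil$ *registers*, each either open or closed.

A sample descends from the root. At $I$, it is recorded in the first open register and sent to $I_1$. If all registers are closed, it is sent to $I_0$.

Fix $I$, and write $\kappa=\kappa_I$, $T=T_{I_1}^-$ and $\Delta=\max\{1,T_I^-/\Lambda\}$. For a leaf $\ell\subseteq I_1$, put $g^\ell=a_\ell^\top\beta1_{I_0}$. Let $w^{i,\ell}$ retain the samples recorded in register $i$ that end at $\ell$, and be zero at other times. Define

$$Z_i(t)=\max_{\ell\subseteq I_1}(S_{g^\ell}w^{i,\ell})(t).$$

At each multiple $t$ of $\Delta$, register $i$ is closed on $[t,t+\Delta)$ if $Z_i(t-1)>3\kappa$. Otherwise it is open on that interval.

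*Step 1 (Registers stay bounded).* We have $\Delta\max_s|g_s^\ell|\le\kappa$. If $\Delta=1$, this follows from $\max_s|g_s^\ell|\le\|g^\ell\|_S\le\kappa$. Otherwise it follows from (8) and Lemma 6(ii).

Thus $Z_i$ rises by at most $\kappa$ in $\Delta$ steps. It cannot rise while the register is closed. Therefore $Z_i\le4\kappa$ at all times.

*Step 2 (Few samples go to $I_0$).* If register $i$ is closed at time $t$, then $Z_i(t-\Delta)>2\kappa$. The filters $g^\ell$ have memory at most $T$, and $\Delta\le T$. Lemma 6 therefore gives

$$\sum_{t_1\le t<t_2}Z_i(t-\Delta)^2\le\kappa^2\sum_\ell\|w^{i,\ell}1_{[t_1-2T,t_2)}\|_2^2.$$

For fixed $i$, the sequences $w^{i,\ell}$ have disjoint supports. They vanish unless register $i-1$ is closed, where register $0$ is regarded as always closed.

Hence register $i$ is closed during $[t_1,t_2)$ at most a quarter as often as register $i-1$ is closed during $[t_1-2T,t_2)$. Iterating, the number of samples sent to $I_0$ in any $T$ consecutive steps is at most

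$$4^{-q}(2q+1)T\le n^{-10}T.\tag{13}$$

*Step 3 (Few leaves are active).* If an internal node $J\subseteq I_1$ has $T_J^->T$, then its switching period is a multiple of $T$. On a block $[kT,(k+1)T)$, such a node sends every sample to the same child. The remaining internal nodes of $I_1$ form a single path. Therefore at most $2(D+1)$ leaves of $I_1$ receive samples in any $T$ consecutive steps.

*Step 4 (The output).* Classify the terms of (12) by the lag $s$ and the leaf $\ell$ of the sample.

- Terms with $s\in\ell$ contribute at most $\kappa_\ell$, by Lemma 6(i).
- Terms with $s\in I_0$ and $\ell\subseteq I_1$ sum to $\sum_{i,\ell}(g^\ell*w^{i,\ell})(t)$. By Steps 1 and 3, they contribute at most $8q(D+1)\kappa_I$.
- Terms with $s\in I_1$ and $\ell\subseteq I_0$ contribute at most $n^4\kappa_I\sum_{k\ge1}n^{-10}T\psi(kT)\le C\kappa_I$. Here we used Lemma 6(ii), (13) and (8).
- Terms with $s\ge T_L$ contribute at most $C\kappa_{\rm root}$, by Lemma 6(ii) and (9).

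Every term belongs to exactly one class. Summing over the nodes proves (12). ∎

### D. Choice of Directions

For a matrix $M$ with $m$ columns, let $\mathcal E(M)=\{a:\|Ma\|\le1\}$. Call a family of subsets of $\mathbb R^m$ *$c$-resistant* if, for every $M$, at most $c\|M\|_*$ of its members are disjoint from $\mathcal E(M)$. Taking $M=0$ shows that all members of such a family are nonempty.

**Lemma 8.** For $\rho>0$, the sets $\mathcal A_j=\delta_j+[-\rho,\rho]^m$, $j=1,\dots,m$, form a $\rho^{-1/2}$-resistant family.

*Proof.* Let $t_j$ be the columns of $M$, and put $S=\rho^{-1}I+\sum_j\omega_jt_jt_j^\top$. Maximize $\rho\sum_j\log\omega_j-\log\det S$ over $\omega\in(0,1]^m$. The maximum is attained. At a maximizer,

$$\omega_jt_j^\top S^{-1}t_j\le\rho,\quad\text{with equality if }\omega_j<1.$$

This is the reweighting of [17]. If $s_i$ are the singular values of $M$, the number of indices with $\omega_j<1$ is at most

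$$\frac1\rho\operatorname{tr}(I-\rho^{-1}S^{-1})\le\frac1\rho\sum_i\frac{s_i^2}{s_i^2+1/\rho}\le\frac{\|M\|_*}{2\sqrt\rho}.$$

If $\omega_j=1$, set $\theta_l=\omega_lt_l^\top S^{-1}t_j$. Cauchy–Schwarz gives $|\theta_l|\le\rho$. Moreover, $M(\delta_j-\theta)=\rho^{-1}S^{-1}t_j$. This vector has norm at most one, because $S^{-1}\preceq\rho I$ and $t_j^\top S^{-1}t_j\le\rho$. ∎

**Lemma 9 (Directions for All Leaves).** For all but at most $10m/n^3$ indices $j$, there are directions $a_{j\ell}\in\mathcal A_j$ and numbers $\kappa_{jI}>0$ that satisfy the hypothesis of Lemma 7. They can be chosen so that

$$\sum_j\sum_I\kappa_{jI}\le n\rho^{-1/2}e^{C\sqrt{\log n\log\log n}}.$$

*Proof.* *Step 1 (One restriction).* Let $(\mathcal B_j)$ be $c$-resistant, and fix a matrix $M$ and $\kappa>0$. We claim that the sets $\mathcal B_j\cap\kappa\mathcal E(M)$ become $2c$-resistant after at most $2c\|M\|_*/\kappa$ indices are deleted.

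While some matrix $M'$ violates this property, delete the indices whose intersected sets miss $\mathcal E(M')$. Suppose that $k$ indices are deleted in total. The matrices used satisfy $2c\sum\|M'\|_*\le k$.

Stack $M/\kappa$ and all these matrices vertically. Every deleted $\mathcal B_j$ misses the resulting ellipsoid. By subadditivity of the nuclear norm, $k\le c\|M\|_*/\kappa+k/2$. This proves the claim.

*Step 2 (Individual thresholds).* Let $p=\lceil4\log_2n\rceil$. Apply Step 1 separately with

$$\kappa^{(i)}=2^{i+1}c\|M\|_*/m,\qquad i=0,\dots,p.$$

The $i$th application deletes at most $2^{-i}m$ indices. Discard those deleted for $i=p$, of which there are at most $m/n^4$.

Give each remaining index the smallest threshold $\kappa_j=\kappa^{(i)}$ for which it was not deleted. Then $\sum_j\kappa_j\le4(p+1)c\|M\|_*$. The family $\mathcal B_j\cap\kappa_j\mathcal E(M)$ is a union of $p+1$ families that are $2c$-resistant. It is therefore $(2p+2)c$-resistant.

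*Step 3 (Descending the tree).* Let $h=\lceil\sqrt{\log n\log\log n}\rceil$. Start at the root with the family of Lemma 8. At each node $J$ whose depth is a multiple of $h$, apply Step 2 with $M=M_J$, and pass the restricted family to the descendants of $J$.

Use the resulting threshold $\kappa_{jJ}$ also for the descendants fewer than $h$ levels below $J$. This is valid by Lemma 6(ii), and it involves fewer than $2^h$ nodes. At each leaf, choose $a_{j\ell}$ from the inherited nonempty set.

The tree has at most $10n$ nodes, which gives the bound on the discarded indices. For the other indices,

$$\sum_{j,I}\kappa_{jI}\le2^{h+1}(2p+2)^{D/h+1}\rho^{-1/2}\sum_J\|M_J\|_*.$$

Lemma 6(iii) completes the proof. ∎

### E. The Main Bound

**Theorem 2 (Upper Bound).** Under Assumption 1, for every $N$ and every $n\ge3$,

$$d^{\rm loc}\le n^{2/3}e^{C\sqrt{\log n\log\log n}}\,d^{\rm cen}.$$

Together with Theorem 1, this gives $\Pi(n)=n^{2/3+o(1)}$.

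*Proof.* Choose finite sums of symmetric segments $\mathcal Z_i$ with $\mathcal Z_i\subseteq\mathcal W_i\subseteq2\mathcal Z_i$. Put $\mathcal W=\bigoplus_i\mathcal Z_i$, and fix $\gamma>d^{\rm cen}\ge\mu(\mathcal W)$. Apply Lemma 4. By Lemma 1,

$$d^{\rm loc}\le2\sum_{j=1}^m\mu([-e_j,e_j]).\tag{14}$$

Set $\rho=n^{2/3}/m$, and let $E$ be the matrix with columns $e_j$.

Consider an index $j$ retained in Lemma 9, and a disturbance $e_jw^t$ with $|w^t|\le1$. Route $w$ as in Lemma 7, and write

$$e_jw^t=E(\delta_j-a_{j\ell(t)})w^t+Ea_{j\ell(t)}w^t.$$

The first term lies in $\rho\mathcal W$, so it can be rejected with margin $\rho\gamma$. Reject the second term with the gain $K$, which keeps its state bounded. Adding the two policies and using (6) and (12), we obtain

$$\mu([-e_j,e_j])\le\rho\gamma+\frac{C\gamma\log^2n}{\sqrt m}\sum_I\kappa_{jI}.$$

By Lemma 9, the sum over the retained indices is at most

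$$\gamma\Big(m\rho+\frac n{\sqrt{m\rho}}e^{C\sqrt{\log n\log\log n}}\Big),$$

and both $m\rho$ and $n/\sqrt{m\rho}$ equal $n^{2/3}$.

For the discarded indices, use $K$ alone. By Cauchy–Schwarz, their margins sum to at most

$$\gamma\sqrt{2/m}\,\sqrt{10m/n^3}\,\|\beta\|_1\le C\gamma.$$

Substitute these bounds into (14), and let $\gamma\downarrow d^{\rm cen}$. ∎

**Remark 3 (Privacy and Networks).** The proof uses the other agents' disturbance sets only to estimate $\mu(\mathcal W_j)$. An agent does not need them to minimize its own margin. For agents with a common model on a graph, the same individually near-optimal tubes therefore meet the bound in every neighborhood at once.

## V. Role of the Assumptions

**Proposition 1.**

(i) With different models, two scalar agents can have $d^{\rm cen}=0$ and $d^{\rm loc}\ge1$.

(ii) Suppose that the margin is instead defined one-sidedly, as $\sup\sum_jy_j^t$. For every $N$, there are data satisfying Assumption 1 with $n=2N+1$, $d^{\rm cen}\le3$ and $d^{\rm loc}\ge N$.

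*Proof.* (i) Take $x_1^+=x_1+u_1+w_1$ and $x_2^+=u_2+w_2$, with $|w_j|\le1$ and $y_j=u_j$. The policy $u_1=-x_1$, $u_2=x_1$ has margin zero. Under a local policy, the constant disturbances $w_1=\pm1$ force $u_1$ to have time average $\mp1$, while $u_2$ is unaffected. Hence the margin is at least one.

(ii) With $\zeta_j$ and $P$ as in Section III, take

$$\xi_0^+=\xi_0+u,\qquad\xi_j^+=\zeta_j(\xi_j+u+v_j),\qquad y=u,$$

where $\xi_0$ is real. Agent $j$ has $|v_j|\le1$ and no other disturbance.

For a local policy with margin $d$, the numbers $d_j^t=\sup u_j^t$ satisfy $\sum_jd_j^t\le d$. Under $v_j^t=\pm\zeta_j^t$, boundedness of $\xi_0$ and $\xi_j$ gives

$$\sum_{t<T}u_j^t(1\mp\operatorname{Re}\zeta_j^t)=T+O(1).$$

The weights are nonnegative. Replacing $u_j^t$ by $d_j^t$ and averaging the two signs yields $\sum_{t<T}d_j^t\ge T-O(1)$. Hence $d\ge N$.

For the aggregate system, let $-c_j$ be the average of $\zeta_j^{-t}v_j^t$ over the preceding slot of length $P$. Apply the Riesz product input

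$$u^t=2-2\prod_j\big(1-\operatorname{Re}(c_j\zeta_j^t)\big)\le2.$$

Its slot average is zero, and the slot average of $\zeta_j^{-t}u^t$ is $c_j$. It therefore cancels the preceding slot's disturbance and keeps the state bounded.

Finally, add a small ball to each disturbance set and reject it by linear feedback. The centralized margin remains at most $3$. ∎

## VI. Conclusion

We studied agents with a common model, symmetric zonoidal disturbance sets, one two-sided scalar shared constraint, and non-binding private constraints. In this setting, the worst-case price of additive tube tightening is $n^{2/3+o(1)}$. Cooperation in the disturbance feedback can save a factor of order $n^{2/3}$ that no redesign of local tubes recovers. Against the best local tubes, it can never save a higher power of $n$.

Several questions remain open. We do not know whether the subpolynomial factor in Theorem 2 can be removed, or whether the same exponent holds for all symmetric convex disturbance sets. The upper bound is an existence result, and we do not give an efficient method for computing the tubes. It would also be useful to determine the effect of binding private constraints and of a growing number of shared constraints.
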